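# Tight Bounds for Estimating Gaussian Hessians From Secret Directions, With Application to Eavesdropping in Zeroth-Order Federated Learning

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** In seed-based zeroth-order federated learning, $n$ clients report slopes and curvatures of their losses along common random directions in $\mathbb R^d$. A server that knows the directions learns the Hessians from order $d^2$ of them. We determine how many are needed by an eavesdropper who does not know them. We consider exact measurements at a fixed point along independent uniform directions. The local gradients are fixed and have rank at least $n/2$, and the local Hessians are independent Gaussian matrices with a known shift. For $n=\lfloor d^\alpha\rfloor$, with $0<\alpha<1$ and $1/\alpha$ not an integer, the threshold is

$$d^2\,(d/n)^{2\lceil 1/\alpha\rceil}.$$

With asymptotically more directions, a polynomial-time algorithm recovers the Hessians, up to one common rotation, with vanishing overall relative error. With asymptotically fewer, no algorithm reconstructs them asymptotically better than one that ignores the messages. The attack also works for a class of rotation-invariant ensembles that includes Wishart matrices. When the local gradients span $\mathbb R^d$, a secret seed hides only the common rotation, whatever the Hessians are.

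**INDEX TERMS** Data privacy, federated learning, Hessian estimation, realization theory, sample complexity.

## I. INTRODUCTION

Second-order methods can be applied to black-box objectives by measuring curvature along random directions. Given a unit vector $u$ and the curvature $b=u^T\nabla^2f(x)u$, the incremental estimator of Leventhal and Lewis [3] performs the update

$$H\leftarrow H+(b-u^THu)\,uu^T. \tag{1}$$

Order $d^2$ updates reduce its mean squared error by any fixed factor. Maritan, Schenato and Dey [1] analyze a finite-difference version of (1) and build a federated cubic Newton method on it. Their clients and server draw the directions from a common seed, so a client uploads only a slope and a curvature for each direction.

Following [2], they also argue that a privately distributed seed makes these scalars useless to an outsider [1, Sec. III-B]. The argument is natural, since (1) cannot be run without $u$, but it comes without proof. It raises a basic question about Hessian estimation: *how many measurements are needed when the estimator is not told where they were taken?*

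One loss is unavoidable. Rotating all the losses together leaves the law of the messages unchanged. This rotation, however, accounts for only about $d^2/2$ of the roughly $nd^2/2$ unknown entries. We show that the rest can be reconstructed, and for Gaussian Hessians we find the exact order of the cost. It is governed by a reachability index, namely the number of times the Hessians must be applied to the gradients before the resulting vectors span the space.

### A. PRELIMINARIES AND RELATED WORK

*Seeds and privacy:* Shared seeds reduce communication in several zeroth-order federated methods [1], [2], [4], [5]. Gradient inversion attacks [6] start from gradients that the attacker already holds. Wang and Tang [7] study the privacy provided by the randomness of zeroth-order estimators, including a reconstruction attack in which each update reveals its direction. Here the directions are not observed. A secret rotation is itself known to be a fragile defense against an attacker with side information [8].

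*Estimation with unknown inputs:* The closest statistical work is by Chen, Li, Li and Zhang [9]. They learn a smoothed quadratic map of a hidden Gaussian vector, up to rotation, in polynomial time when the number of outputs is at least of order $d^2$. We treat random instances, and the slopes give us linear outputs as well. In this setting $d^\alpha$ outputs suffice for arbitrarily small $\alpha>0$, and we obtain a matching lower bound. In orbit recovery [10], the degree of the necessary invariants determines the sample complexity for fixed dimension and growing noise. Our observations are noiseless and the dimension grows.

*Realization theory:* Our estimator adapts the Ho–Kalman algorithm [11] and its bilinear version [12]. Words of logarithmic length play a similar role for hidden Markov models [13]. Those methods use ordered products of the unknown matrices. The cumulants available to us give only sums over all orders, and each entry of the highest-order cumulant is far below its sampling noise.

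### B. CONTRIBUTION AND ORGANIZATION

Let $n=\lfloor d^\alpha\rfloor$ with $0<\alpha<1$, and put

$$p=\lceil 1/\alpha\rceil,\qquad r_p=d^2(d/n)^{2p}.$$

For $r$ independent uniform directions at a fixed point, we prove the following.

1) If $1/\alpha$ is not an integer and $r/r_p\to\infty$, a polynomial-time algorithm reconstructs rotation-invariant random Hessians satisfying Assumption 1, up to a common rotation (Theorem 1).
2) For Gaussian Hessians, $r/r_p\to0$ makes reconstruction impossible, regardless of computing power. If instead $n\to\infty$ with $n=d^{o(1)}$, no polynomial number of directions suffices (Theorem 2).

Section II presents these bounds. Section III applies them to the federated protocol and treats gradients that span the space. The proofs for Section II are in the appendices.

## II. HESSIAN ESTIMATION FROM UNKNOWN DIRECTIONS

*Notation:* We write $[n]=\{1,\dots,n\}$ and $\delta=n/d$, and $e_a$ denotes a canonical basis vector. The Euclidean and spectral norms are $\|\cdot\|$. The Frobenius and Schatten-4 norms are $\|\cdot\|_F$ and $\|\cdot\|_4$, and moment norms are $\|\cdot\|_{L^q}$. Constants $C$ may depend on fixed parameters such as $\alpha,p,L,q$, but not on $d,n,r$. Inequalities are asserted for large $d$. For random quantities, $o(\cdot)$ is meant in probability as $d\to\infty$.

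Let $A=(A_1,\dots,A_n)$ be unknown symmetric $d\times d$ matrices, and let $n/2\le n_0\le n$. The data $\mathcal D$ consist of $r$ observations

$$\big((e_a^Tu)_{a\in[n_0]},\ (u^TA_iu)_{i\in[n]}\big), \tag{2}$$

each with a fresh unobserved vector $u$, uniform on the unit sphere. The error of an estimate is

$$\operatorname{err}(\hat A)=\min_{Q\in O(d)}\frac{\sum_i\|\hat A_i-Q^TA_iQ\|_F^2}{\sum_i\|A_i\|_F^2}.$$

The estimate $\hat A=0$ has error one.

*Assumption 1 (Invariant ensemble):* The $A_i$ are i.i.d., and their law is invariant under orthogonal conjugation. For a constant $L$,

$$\mathbb E(A_i)_{12}^2\ge\frac1{Ld},\qquad \mathbb E\,e^{\lambda(A_i)_{11}}\le e^{L\lambda^2/d}\quad\text{for }|\lambda|\le d/L.$$

An example is the sample covariance of $\Theta(d)$ standard Gaussian vectors, minus the identity. Another is the following.

*Assumption 2 (Gaussian ensemble):* The $A_i$ are independent, and $\operatorname{tr}(A_iM)\sim\mathcal N(0,2\|M\|_F^2/d)$ for every symmetric $M$.

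### A. AN EFFICIENT ESTIMATOR

In this subsection Assumption 1 holds, $n=\lfloor d^\alpha\rfloor$ with $1/\alpha$ not an integer, and $\vartheta=r/r_p\to\infty$. By discarding observations we may assume $\vartheta\le\log d$.

Multiplying $u$ by an independent $\chi_d$ radius gives $z\sim\mathcal N(0,I_d)$. Hence (2) can be converted into samples of

$$v_a=e_a^Tz,\qquad y_i=z^TA_iz/\sqrt{2d}. \tag{3}$$

For small symmetric $M$,

$$\log\mathbb E\,e^{g^Tz+z^TMz}=-\tfrac12\log\det(I-2M)+\tfrac12g^T(I-2M)^{-1}g. \tag{4}$$

Differentiating shows that the joint cumulant of $v_a,y_{i_1},\dots,y_{i_h},v_b$ is $(2/d)^{h/2}$ times

$$T(a,i_1,\dots,i_h,b)=\sum_{\pi}e_a^TA_{i_{\pi(1)}}\cdots A_{i_{\pi(h)}}e_b,$$

where $\pi$ ranges over the permutations of $[h]$.

We estimate $T$ with Good's formula [14]. Take $k=h+2$ independent samples, put $\varpi=e^{2\pi\mathrm i/k}$, and form $(\tilde v,\tilde y)=\sum_{j=1}^k\varpi^j(v^{(j)},y^{(j)})$. This cancels all cumulants of order below $k$ and multiplies those of order $k$ by $k$. Therefore

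$$k^{-1}(d/2)^{h/2}\operatorname{Re}\big(\tilde v_a\tilde y_{i_1}\cdots\tilde y_{i_h}\tilde v_b\big) \tag{5}$$

is unbiased for $T$.

Let $\nu=\lfloor n\vartheta^{-1/(4p)}\rfloor$ and $P=\nu^p$. Choose disjoint groups $\mathcal C_1,\dots,\mathcal C_{2p-2}\subset[n]$ of size $\nu$, and let $\mathcal C_0$ contain the remaining indices. For

$$I\in[\nu]\times\mathcal C_1\times\dots\times\mathcal C_{p-1},\qquad J\in\mathcal C_p\times\dots\times\mathcal C_{2p-2}\times[\nu],$$

define the $P\times P$ matrices $H_0(I,J)=T(I,J)$ and $H_l(I,J)=T(I,l,J)$ for $l\in\mathcal C_0$.

**Algorithm 1: Hessian estimation without the directions.**

1. Convert the observations to the form (3).
2. Compute $\hat H_0$ by averaging (5) over disjoint blocks from the first half of the samples.
3. Compute all $\hat H_l$, $l\in\mathcal C_0$, in the same way from the second half.
4. Let $\hat U,\hat V\in\mathbb R^{P\times d}$ hold the top $d$ left and right singular vectors of $\hat H_0$. Let $\hat s$ be the mean of the corresponding singular values.
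5. Return $\hat A_l=\hat U^T\hat H_l\hat V/\hat s$ for $l\in\mathcal C_0$, and $\hat A_l=0$ otherwise.

To analyze the algorithm, define the reachability matrix $X\in\mathbb R^{d\times P}$ by its columns

$$X_I=\sum_\pi A_{i_{\pi(1)}}\cdots A_{i_{\pi(p-1)}}e_a,\qquad I=(a,i_1,\dots,i_{p-1}).$$

Define $X'$ from $J$ in the same way. The permutations that keep the blocks $I$, $l$, $J$ in order contribute $X^TX'$ to $H_0$ and $X^TA_lX'$ to $H_l$. We call all other terms *interleaved*. Since $p\alpha>1$,

$$\varepsilon_0:=1/\nu+d/P\to0.$$

*Lemma 1 (Reachability):* There is a deterministic $s$ with $P/(Cd)\le s\le CP/d$ such that

$$\mathbb E\|XX^T/s-I_d\|_F^2\le C\varepsilon_0d.$$

The same holds for $X'$.

The interleaved terms can have entries as large as those of the useful terms. The next lemma shows that their singular values are much more spread out, so that a projection of rank $d$ removes them.

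*Lemma 2 (Interleaved terms):* List the groups $\mathcal C_1,\dots,\mathcal C_{2p-2}$, with or without $\mathcal C_0$, in any order, and let $i_t$ range over the $t$-th group. Arrange the numbers $e_a^TA_{i_1}\cdots A_{i_h}e_b$, $a,b\in[\nu]$, in a $P_1\times P_2$ matrix $Y$. Suppose that $a$ and at least $p-1$ of the $i_t$ index rows, and that $b$ and the other $i_t$, again at least $p-1$ in number, index columns. If some column index precedes some row index in the product, then

$$\mathbb E\|Y\|_4^4\le C\varepsilon_0P_1^2P_2^2d^{-3}.$$

*Lemma 3 (Sampling error):* With probability $1-o(1)$ over $A$, we have $\max_i\|A_i\|\le C$ and

$$\mathbb E\big[\|\hat H_0-H_0\|^2\,\big|\,A\big]\le Cd^{2p-2}P\log^2d\,/\,r,$$

$$\mathbb E\Big[\sum_{l\in\mathcal C_0}\|U^T(\hat H_l-H_l)V\|_F^2\,\Big|\,A\Big]\le Cnd^{2p+1}/r$$

for all fixed $U,V\in\mathbb R^{P\times d}$ with orthonormal columns.

**Theorem 1 (Sufficient number of directions):** *Let Assumption 1 hold and let $n=\lfloor d^\alpha\rfloor$, where $\alpha\in(0,1)$ is fixed and $1/\alpha$ is not an integer. If $r/r_p\to\infty$ with $p=\lceil1/\alpha\rceil$, then Algorithm 1 uses $d^{O(1)}$ arithmetic operations and $\operatorname{err}(\hat A)\to0$ in probability.*

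### B. A MATCHING LOWER BOUND

We now impose Assumption 2 and take $n_0=n$, which can only help the estimator. We write $\mathrm I(\cdot\,;\cdot)$ for mutual information. Reconstruction requires information of order $nd^2$.

Bounding the information in one observation and multiplying by $r$ does not give the right answer. Most of that information concerns short products of the $A_i$, which are learned early but depend on only $O(n^pd)$ parameters. The next lemma charges for those parameters once.

*Lemma 4 (Few matrices):* Fix an integer $p\ge2$ and $\eta>0$. If $n\le d^{2/3-\eta}$ and $n^{p-1}\le d$, then

$$\mathrm I(A;\mathcal D)\le Cn^pd\log d+Crn\delta^{2p}.$$

Its proof expands the likelihood around a Gaussian density. Larger $n$ needs a different argument. Let $\mathring A_i$ be the orthogonal projection of $A_i$ onto the traceless matrices supported on the last $d-n$ rows and columns.

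*Lemma 5 (Many matrices):* If $\sqrt d\le n=o(d)$, then

$$\mathrm I(\mathring A;\mathcal D)\le Cr(\delta^2+n\delta^4).$$

**Theorem 2 (Necessary number of directions):** *Under Assumption 2, every estimator, possibly randomized, satisfies $\operatorname{err}(\hat A)\ge1-o(1)$ in each of the following cases:*

*(i) $n=\lfloor d^\alpha\rfloor$ for fixed $\alpha\in(0,1)$, and $r/r_p\to0$ with $p=\lceil1/\alpha\rceil$;*

*(ii) $n\to\infty$, $n=d^{o(1)}$ and $r\le d^{O(1)}$.*

*Remark 1 (Discontinuity of the exponent):* The threshold is $d^6/n^4$ for $1/2<\alpha<1$, is $d^8/n^6$ for $1/3<\alpha<1/2$, and so on. As $\alpha$ increases through $1/2$, its exponent drops from $5$ to $4$. This is the point at which the $n^2$ vectors $A_ie_a$ become numerous enough to span $\mathbb R^d$.

## III. APPLICATION TO FEDERATED LEARNING

### A. PROBLEM FORMULATION

Client $i$ holds a twice differentiable loss $f_i$. Fix a point $x$ and let $G=[\nabla f_1(x),\dots,\nabla f_n(x)]$. As in [1, Algorithm 1], each direction $u_j$ produces two coefficients per client,

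$$c_{ij}=\nabla f_i(x)^Tu_j,\qquad b_{ij}=u_j^T\nabla^2f_i(x)u_j. \tag{6}$$

These are the limits of the central differences used in [1], and they coincide with those differences for quadratic losses.

The *transcript* contains the coefficients (6) for $r$ directions. It also contains the slopes along one independent, uniformly random orthonormal basis, as used by the gradient estimator of [1]. The eavesdropper sees the transcript but not the directions. We model the directions as truly random, so no attack below relies on a weakness of the generator.

### B. RECONSTRUCTION FROM THE TRANSCRIPT

Summing $c_{ij}c_{i'j}$ over the orthonormal basis gives $G^TG$. Write $G^TG=R\Lambda R^T$, where $\Lambda$ contains the $n_0=\operatorname{rank}G$ positive eigenvalues. The matrix $E=GR\Lambda^{-1/2}$ has orthonormal columns, and the eavesdropper can compute

$$E^Tu_j=\Lambda^{-1/2}R^T(c_{1j},\dots,c_{nj})^T. \tag{7}$$

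*Proposition 1 (Spanning gradients):* Suppose $\operatorname{rank}G=d$, so that $E$ is orthogonal. Let the Hessians and the $r$ unit directions be arbitrary. If $\hat H_i$ is the result of running (1) from zero on the curvatures of client $i$, the eavesdropper can compute $E^T\hat H_iE$. With $r=d(d+1)/2$ independent uniform directions, it almost surely recovers every $E^T\nabla^2f_i(x)E$ exactly.

*Proof:* The update (1) commutes with orthogonal changes of coordinates, so it can be run with the vectors (7). For the last claim, a nonzero quadratic form vanishes only on a null subset of the sphere. Hence the matrices $u_ju_j^T$ almost surely form a basis of the symmetric matrices. ∎

This case requires $n\ge d$, which holds for instance in the logistic regression experiment of [1], where $n=100$ and $d=55$. With fewer clients we obtain the following.

**Theorem 3 (Eavesdropping threshold):** *Let $n=\lfloor d^\alpha\rfloor$, where $\alpha\in(0,1)$ is fixed and $1/\alpha$ is not an integer. Let $G$ be deterministic with rank at least $n/2$, and let $\nabla^2f_i(x)=\beta I_d+A_i$ with $\beta$ known. Suppose the $r$ directions are independent and uniform, and put $r^\star=d^2(d/n)^{2\lceil1/\alpha\rceil}$.*

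*(i) Under Assumption 1, if $r/r^\star\to\infty$, a polynomial-time eavesdropper achieves $\operatorname{err}(\hat A)=o(1)$.*

*(ii) Under Assumption 2, if $r/r^\star\to0$, every eavesdropper has $\operatorname{err}(\hat A)\ge1-o(1)$, even one that knows $G$.*

*Proof:* By invariance we may choose coordinates in which the columns of $E$ are $e_1,\dots,e_{n_0}$. Then (7) and the numbers $b_{ij}-\beta$ are the observations (2), and Theorem 1 gives (i). Conversely, anyone who knows $G$ can generate the transcript from (2) and independent randomness. Theorem 2 then gives (ii). ∎

*Remark 2 (Scope):* The analysis in [1] uses independent directions, while its implementation groups them into orthonormal bases. Keeping one direction from each independent basis shows that (i) also applies to that variant, with $d$ times as many directions. We have not proved (ii) for orthonormal bases or for a moving point $x$. Moreover, (ii) rules out reconstruction and not all leakage. For example, $G^TG$ is always revealed.

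## IV. CONCLUSION

For independent Gaussian Hessians measured at a fixed point, and under the conditions of Theorem 3, hiding the directions multiplies the cost of Hessian estimation by a factor of order $(d/n)^{2\lceil1/\alpha\rceil}$. A spectral algorithm attains this cost, so unlimited computation does not improve its order. The protection is superpolynomial when the number of clients grows subpolynomially in $d$. It reduces to a single rotation once the local gradients span the space. A secret seed therefore becomes a weaker defense as the federation grows, and large federations should use it to encrypt the coefficients.

## APPENDIX A: PROOFS OF SECTION II-A

We use two standard facts about a polynomial $f$ of bounded degree in standard Gaussian variables [16]. The Poincaré inequality states that $\operatorname{Var}f\le\mathbb E\|\nabla f\|^2$. Hypercontractivity states that $\|f\|_{L^q}\le C\|f\|_{L^2}$, also for $f$ with values in a Hilbert space.

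Assumption 1 and polarization give $\mathbb EA_i=0$ and

$$\|\theta^TA_i\theta'\|_{L^q}\le C\|\theta\|\|\theta'\|/\sqrt d. \tag{8}$$

For unit vectors $t\in\mathbb R^n$ and $\theta\in\mathbb R^d$, Chernoff's bound gives $\mathbb P(|\sum_it_i\theta^TA_i\theta|>\lambda)\le2e^{d(1-\lambda)/L}$. A union bound over nets of size $e^{Cd}$ then yields

$$\mathbb P\Big(\max_{\|t\|=1}\Big\|\sum_it_iA_i\Big\|>C\lambda\Big)\le e^{-d\lambda},\qquad\lambda\ge1. \tag{9}$$

In particular, every fixed moment of $\|A_i\|$ is bounded.

### 1) PROOF OF LEMMA 1

Put $\varsigma=\mathbb E\|X_I\|^2$ and $s=P\varsigma/d$. By (9), $\varsigma\le C$.

For a lower bound, expand the coordinates of $X_I$ into monomials containing one entry from each matrix. All coefficients are nonnegative integers. By invariance under sign changes, the entries above the diagonal of $A_i$ are uncorrelated with each other and with the diagonal. So each monomial without diagonal entries is orthogonal to all other monomials. Counting the self-avoiding index paths starting at $a$, for one order of the matrices, gives $\varsigma\ge((d-p)/(Ld))^{p-1}\ge1/C$.

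We bound $\mathbb E(X_I^TX_{I'})^2$ in three cases.

*All positions differ.* The two columns are independent. By invariance, $\mathbb EX_IX_I^T=\lambda_0I_d+\lambda_1e_ae_a^T$ with $\lambda_0d+\lambda_1=\varsigma$. The expectation is therefore $\lambda_0^2d+2\lambda_0\lambda_1\le\varsigma^2/d$.

*Some but not all positions differ.* These pairs form a fraction at most $p/\nu$. If a matrix index differs, that matrix appears exactly once in each term. Conditioning on the others and using (8) gives the bound $C/d$. If only $a$ differs, the inner product is an off-diagonal entry of a conjugation-invariant matrix whose norm has bounded moments. This again gives $C/d$.

*$I=I'$.* These pairs form a fraction $1/P$, and the expectation is at most $C$.

Thus $\mathbb E\|XX^T\|_F^2\le P^2(\varsigma^2+C\varepsilon_0)/d$. The claim follows from $\mathbb E\|XX^T-sI_d\|_F^2=\mathbb E\|XX^T\|_F^2-P^2\varsigma^2/d$. ∎

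### 2) PROOF OF LEMMA 2

Expand $\|Y\|_4^4=\sum Y_{IJ}Y_{IJ'}Y_{I'J}Y_{I'J'}$. The row indices pair the four factors as $\mathsf r=12|34$, and the column indices pair them as $\mathsf c=13|24$. Let $\sigma_t\in\{\mathsf r,\mathsf c\}$ be the type of $i_t$. Independence of the groups gives

$$\frac{\mathbb E\|Y\|_4^4}{P_1^2P_2^2}=\beta_{\mathsf r}^TK_1\cdots K_h\beta_{\mathsf c}. \tag{10}$$

Here $\beta_{\mathsf r}=\nu^{-2}\sum_{a,a'\in[\nu]}e_a\otimes e_a\otimes e_{a'}\otimes e_{a'}$. For a row index, $K_t$ is the average of $\mathbb E[A_i\otimes A_i\otimes A_{i'}\otimes A_{i'}]$ over $i,i'$ in its group. For $\beta_{\mathsf c}$ and for column indices, the two middle factors are exchanged.

For each of the three pairings $\tau$ of four factors, let $\omega_\tau$ be $1/d$ times the corresponding product of two Kronecker deltas. These are unit vectors with pairwise inner products $1/d$. They span the space $\mathcal W$ of $O(d)$-invariant tensors. Each $K_t$ is symmetric and commutes with the action of $O(d)$, so it preserves $\mathcal W$ and $\mathcal W^\perp$.

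*Contribution of $\mathcal W^\perp$.* By the first fundamental theorem for $O(d)$, the operator $K_t$ is a linear combination of products of deltas indexed by the pairings of its eight indices. Each coefficient is an entry of $K_t$, obtained by giving distinct values to the four pairs. By (8), it is $O(d^{-2})$. A delta operator that pairs all four input indices among themselves vanishes on $\mathcal W^\perp$, and every other one has norm at most $d$. Hence $K_t$ has norm at most $C/d$ on $\mathcal W^\perp$.

Since $\|\beta_{\mathsf r}\|=\|\beta_{\mathsf c}\|=1/\nu$ and $h\ge2p-2$, this part of (10) is at most $C\nu^{-2}d^{-h}\le Cd^{-2}/P$.

*Contribution of $\mathcal W$.* If $\tau\ne\tau'$, then $\omega_\tau^TK_t\omega_{\tau'}$ is $d^{-2}$ times the mean of a single trace, so it is $O(1/d)$. If $\tau=\tau'=\sigma_t$, it is $O(1)$. If $\tau=\tau'\ne\sigma_t$, it is the average of $d^{-2}\mathbb E(\operatorname{tr}A_iA_{i'})^2$. This term is $O(1)$ for $i=i'$. For $i\ne i'$ it is $O(1/d)$, by (8) applied to the eigenvectors of $A_{i'}$. The average is thus $O(1/\nu)$.

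Also, $\beta_\sigma^T\omega_\tau$ equals $1/d$ if $\tau=\sigma$ and $1/(\nu d)$ otherwise. The Gram matrix of the $\omega_\tau$ is $I_3+O(1/d)$, so all these orders also hold for coordinates in this basis.

This part of (10) is therefore at most $Cd^{-2}$ times a sum of weights over sequences of pairings $\tau_0,\dots,\tau_h$. Each change of pairing costs a factor $1/d$. Each other position, including the two ends, costs $1/\nu$ if its type differs from the current pairing.

- A constant sequence disagrees with at least $p$ positions, so its weight is at most $1/P$.
- A sequence with one change disagrees somewhere, since otherwise all row indices would precede all column indices. Its weight is at most $1/(\nu d)$.
- A sequence with two or more changes has weight at most $d^{-2}\le1/(\nu d)$.

So (10) is at most $Cd^{-2}(1/P+1/(\nu d))=C\varepsilon_0d^{-3}$. ∎

### 3) PROOF OF LEMMA 3

For one block of samples, let $\xi=\tilde v_{[\nu]}\otimes\tilde y_{\mathcal C_1}\otimes\dots\otimes\tilde y_{\mathcal C_{p-1}}\in\mathbb C^P$. Define $\xi'$ from the other groups in the same way. We first show that, with probability $1-o(1)$ over $A$,

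$$\mathbb E\big[|\langle\Theta,\xi\rangle|^2\,\big|\,A\big]\le C\|\Theta\|^2\quad\text{for all }\Theta, \tag{11}$$

and likewise for $\xi'$.

Consider the conditional mean of the tensor product of some of the factors of $\xi$. It vanishes by parity if $\tilde v$ is included. Otherwise, suppose there are $j\ge1$ factors. Invariance and (8) give

$$\mathbb E_A[(z^TA_iz)(z'^TA_iz')]=\lambda_2(z^Tz')^2+\lambda_3\|z\|^2\|z'\|^2,\qquad|\lambda_2|,|\lambda_3|\le C/d.$$

The powers of $\varpi$ sum to zero, so within a block each $\|z\|^2$ may be replaced by $\|z\|^2-d$. Hence, for two independent blocks, $\mathbb E_A[\tilde y_i\overline{\tilde y_i'}]$ has $L^q$ norm $O(1/d)$. The expected squared norm of the conditional mean is then at most $C(n/d)^j=o(1)$.

We may thus fix $A$ such that all these means have norm at most one and the maximum in (9) is at most $C$. The Jacobian of $(\tilde v,\tilde y)$ with respect to the Gaussian vectors of the block then has norm at most $C(1+\max_j\|z^{(j)}\|/\sqrt d)$. For a multilinear form $f$ in some of the factors, with coefficient tensor $\Theta$, the Poincaré inequality, Cauchy–Schwarz and hypercontractivity give

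$$\mathbb E|f|^2\le\|\Theta\|^2+C\,\mathbb E\|\nabla_{(\tilde v,\tilde y)}f\|^2.$$

Each partial derivative is a multilinear form in one factor fewer, with a slice of $\Theta$ as its coefficients. Induction on the number of factors proves (11). A similar induction appears in [17].

For the first claim we use [18, Thm. I]. For independent centered $P\times P$ matrices $S_j$,

$$\mathbb E\Big\|\sum_jS_j\Big\|^2\le C\log(2P)\max\Big\{\Big\|\sum_j\mathbb ES_jS_j^*\Big\|,\Big\|\sum_j\mathbb ES_j^*S_j\Big\|\Big\}+C\log^2(2P)\,\mathbb E\max_j\|S_j\|^2.$$

Apply this to the $\Theta(r)$ centered copies of $\xi\xi'^T$. By (11) and hypercontractivity, the first maximum is at most $CrP$. Also $\mathbb E\max_j\|S_j\|^2\le Cr^{2/q}P^2$ for every fixed $q\ge2$. This is at most $CrP$ for large $q$, because $r\ge d^2$ and $P\le d^{1+\alpha}$. The normalization in (5) gives the first claim.

For the second claim, (11) gives $\mathbb E\|U^T\xi\|^2\le Cd$ and $\mathbb E\|V^T\xi'\|^2\le Cd$. Each $\tilde y_i$ is centered with variance $k\|A_i\|_F^2/d\le C$. By Hölder's inequality and hypercontractivity,

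$$\mathbb E\big[\|U^T\xi\|^2\|V^T\xi'\|^2\|\tilde y\|^2\big]\le Cd^2n.$$

Averaging over blocks and normalizing multiplies this by $Cd^{2p-1}/r$. ∎

### 4) PROOF OF THEOREM 1

Let $U^T$ be obtained from $X/\sqrt s$ by replacing its $d$ singular values with ones. Define $V^T$ from $X'$ in the same way. Since $(\sigma-1)^4\le(\sigma^2-1)^2$ for $\sigma\ge0$, Lemma 1 gives $\|X/\sqrt s-U^T\|_4=o(d^{1/4})$, and likewise for $X'$. By Hölder's inequality, uniformly in $B$,

$$\|X^TBX'/s-UBV^T\|_F=o(\sqrt d)\,\|B\|. \tag{12}$$

*The singular vectors.* Write $\hat H_0/s=UV^T+Z$, and let $N(Z)$ be the Euclidean norm of the top $2d$ singular values of $Z$. This is a norm, and

$$N(Z)\le\min\{\|Z\|_F,\ (2d)^{1/4}\|Z\|_4,\ \sqrt{2d}\,\|Z\|\}.$$

The matrix $Z$ has three parts. The first is controlled by (12) with $B=I_d$. The second consists of the interleaved terms divided by $s$, whose Schatten-4 norms are $o(d^{1/4})$ by Lemma 2. The third is the sampling error divided by $s$. By Lemma 3 its mean squared spectral norm is at most

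$$\frac{Cd^{2p}\log^2d}{rP}\le\frac{Cn^p\log^2d}{d^2}\to0,$$

since $p\alpha<2$. Thus $N(Z)=o(\sqrt d)$.

Let $\hat Y$ be the best rank-$d$ approximation of $\hat H_0/s$. Its optimality gives $\|\hat Y-UV^T\|_F^2\le2\langle Z,\hat Y-UV^T\rangle$, so $\|\hat Y-UV^T\|_F\le2N(Z)$. By Mirsky's inequality, the top $d$ singular values of $\hat Y$ are within Euclidean distance $o(\sqrt d)$ of the all-ones vector. Hence $\hat s/s\to1$ and $\|\hat U\hat V^T-UV^T\|_F=o(\sqrt d)$.

The contractions $Q_1=U^T\hat U$ and $Q_2=V^T\hat V$ therefore satisfy $\operatorname{tr}(Q_1^TQ_2)=d-o(d)$. It follows that $\|Q_1-Q_2\|_F=o(\sqrt d)$ and that $Q_1$ has nuclear norm $d-o(d)$. Both matrices are thus within $o(\sqrt d)$, in Frobenius norm, of an orthogonal polar factor $Q$ of $Q_1$.

*The estimates.* Split $\hat U^T\hat H_l\hat V/s$ into its ordered, interleaved and sampling parts. By (12), the ordered part is $Q^TA_lQ$ up to Frobenius error $o(\sqrt d)$, uniformly in $l$.

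In an interleaved term, either the indices of $I$ do not all come first or those of $J$ do not all come last. In the first case, regard $l$ as a column index. Lemma 2 gives

$$\|\hat U^TY\|_F/s\le d^{1/4}\|Y\|_4/s=o(\sqrt{nd}).$$

In the second case, regard $l$ as a row index and use $\hat V$. So the interleaved terms contribute $o(nd)$ to the total squared error.

Given $A$, the matrices $\hat U,\hat V$ are independent of the second half of the samples. By Lemma 3 the sampling part contributes, in expectation, at most

$$\frac{Cnd^{2p+3}}{rP^2}\le Cnd\,\vartheta^{-1/2}=o(nd).$$

The indices outside $\mathcal C_0$ contribute $O(\nu d)=o(nd)$. Finally, $\sum_i\|A_i\|_F^2\ge nd/C$ with probability $1-o(1)$, by Assumption 1 and Chebyshev's inequality. This proves the error bound. The number of samples used and all array sizes are $d^{O(1)}$. ∎

## APPENDIX B: PROOFS OF SECTION II-B

Here $z=\sqrt d\,u=(v,w)$ with $v\in\mathbb R^n$, $w\in\mathbb R^m$ and $m=d-n$. An observation is $(v,y)$, where $y_i=z^TA_iz/\sqrt{2d}$. For fixed $z,z'$, the variables $y_i(z),y_i(z')$ are standard Gaussian with correlation $(z^Tz'/d)^2$.

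Let $h_{\mathbf k}$ be the orthonormal Hermite polynomials on $\mathbb R^n$. For a bounded random vector $y$, put

$$F(\zeta)=\mathbb E\,e^{\zeta^Ty-\zeta^T\zeta/2}=\sum_{\mathbf k}\mathbb E[h_{\mathbf k}(y)]\,\frac{\zeta^{\mathbf k}}{\sqrt{\mathbf k!}}. \tag{13}$$

We take $\zeta$ standard complex Gaussian, so that $h_{\mathbf k}\mapsto\zeta^{\mathbf k}/\sqrt{\mathbf k!}$ is an isometry. If $\mathbb E|F(\zeta)|^2<\infty$, then $y$ has density $\sum_{\mathbf k}\mathbb E[h_{\mathbf k}(y)]h_{\mathbf k}$ with respect to $\mathcal N(0,I_n)$, because the Laplace transforms agree. Its Kullback–Leibler divergence from $\mathcal N(0,I_n)$ is at most $\log\mathbb E|F(\zeta)|^2$.

### 1) PROOF OF LEMMA 4

Put $\epsilon^2=n\delta^{2p}\ge d^{-2p}$. Let $\mathbb Q$ be the product of the law of $v$ and $\mathcal N(0,I_n)$. In this proof, $\|\cdot\|$ applied to a function of $(v,y)$ is the norm of $L^2(\mathbb Q)$.

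Apply (13) conditionally on $(A,v)$. Let $F_k$ be the part of degree $k$ in $\zeta$, and let $\ell_k(v,y)$ be the corresponding Hermite sum. Step 1 shows that $\ell=\sum_k\ell_k$ converges, so it is the density of an observation given $A$. We approximate it by a member of a small finite family, following the covering method of [15].

*Step 1: truncation.* Let $z,z'$ be conditionally independent given $v$, and put $\rho=z^Tz'/d$. Since $\mathbb E_A[h_{\mathbf k}(y(z))h_{\mathbf k}(y(z'))]=\rho^{2|\mathbf k|}$,

$$\mathbb E_{A,\zeta}|F_k|^2=\binom{n+k-1}{k}\,\mathbb E[\rho^{2k}\mid v]. \tag{14}$$

We have $\rho=a+(1-a)\tau$, where $a=\|v\|^2/d\sim\mathrm{Beta}(n/2,m/2)$ and $\tau$ is an independent coordinate of a uniform unit vector in $\mathbb R^m$. Thus

$$\|n\rho^2\|_{L^q}\le C(n^3/d^2+n/d)\le Cd^{-\eta}.$$

We also need $\mathbb E(1-\rho^2)^{-t}\le C$ for $0\le t=O(n)$. With $b=\max\{a,|\tau|\}$,

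$$1-\rho^2\ge1-(2b-b^2)^2\ge(1-b^2)^4\ge(1-a^2)^4(1-\tau^2)^4.$$

For $t=O(n)$, beta integrals give $\mathbb E(1-\tau^2)^{-t}\le C$ and $\mathbb E(1-a)^{-2t}\le e^{Cn^2/d}$. Moreover $\mathbb P(a>2\delta)\le e^{-n/C}$. Splitting at $a=2\delta$ and using Cauchy–Schwarz gives $\mathbb E(1-a^2)^{-t}\le C$, as required.

The binomial coefficients in (14) are the Taylor coefficients of $(1-\rho^2)^{-n}$ in the variable $\rho^2$. The remainder after degree $K$ is at most $C(n\rho^2)^{K+1}(1-\rho^2)^{-n-K-1}$. By Cauchy–Schwarz, a sufficiently large constant $K$ gives

$$\mathbb E\Big\|\sum_{k>K}\ell_k\Big\|^2\le\epsilon^2. \tag{15}$$

Given $v$, the sum $\ell_1+\dots+\ell_K$ is a polynomial of degree at most $2K$ in $(A,y)$. Under the product of the prior and $\mathbb Q$, these variables are Gaussian. By (14) and hypercontractivity, its $L^q$ norm is $O(d^{-\eta/2})$ for every fixed $q$. Markov's inequality and (15) show that $\ell<1/2$ has probability $O(\epsilon^2)$. Hence

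$$\mathbb E\|(1/2-\ell)_+\|^2\le C\epsilon^2. \tag{16}$$

*Step 2: a formula for $F_k$.* Let $M=\sum_i\zeta_iA_i/\sqrt{2d}$, with blocks corresponding to $(v,w)$. Define

$$S_j=\operatorname{tr}M_{22}^j,\qquad W_1=v^TM_{11}v,\qquad W_j=v^TM_{12}M_{22}^{j-2}M_{21}v\quad(j\ge2),$$

$$\kappa_j=\frac{2^{j-1}\theta^j}{j}S_j+(2\theta)^{j-1}W_j-\mathbf 1_{\{j=2\}}\frac{\zeta^T\zeta}2.$$

Let $B_k(\kappa)$ be the coefficient of $s^k$ in $\exp(\sum_js^j\kappa_j)$. If $w$ had law $\mathcal N(0,\theta I_m)$, then (4) would give $F_k=B_k(\kappa)$.

In fact $w$ is uniform on a sphere of squared radius $R^2=d-\|v\|^2$. Comparing the means of homogeneous polynomials shows that each power $\theta^j$ must be replaced by $(R^2/2)^j\,\Gamma(m/2)/\Gamma(m/2+j)$. By the Laplace inversion formula for $1/\Gamma$, this number is $\int_{\mathbb R}\theta(t)^j\Lambda(t)\,dt$, where

$$\theta(t)=\frac{R^2}{m(1+\mathrm it)},\qquad\Lambda(t)=\frac{\Gamma(m/2)\,(m/2)^{1-m/2}}{2\pi}\,\frac{e^{m(1+\mathrm it)/2}}{(1+\mathrm it)^{m/2}}.$$

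Therefore $F_k=\int B_k(\kappa)\Lambda(t)\,dt$ with $\theta=\theta(t)$.

Stirling's formula gives $|\Lambda(t)|\le C\sqrt m\,(1+t^2)^{-m/4}$, so $1\le\int|\Lambda|\le C$. We give $t$ the probability density proportional to $|\Lambda|$. Then $|\theta|\le2$ and $\|\theta-1\|_{L^q}\le C(\delta+d^{-1/2})$.

*Step 3: removing the long products.* Given $\zeta$, the moment norms of $\|M\|$ are $O(\|\zeta\|/\sqrt d)$. In the standard Gaussian coordinates of $A$,

$$\|\nabla S_j\|\le j\|M\|^{j-1}\|\zeta\|/\sqrt d,\qquad\|\nabla W_j\|\le j\|v\|^2\|M\|^{j-1}\|\zeta\|/d.$$

The Poincaré inequality and hypercontractivity, applied conditionally on $(v,\zeta)$, give

$$\|S_j-\mathbb E_AS_j\|_{L^q}\le C\delta^{j/2},\qquad\|W_j-\mathbb E_AW_j\|_{L^q}\le C\sqrt n\,\delta^{(j+1)/2}. \tag{17}$$

These bounds are $O(1)$ because $n^3\le d^2$.

By Wick's formula, the means vanish for odd $j$. For even $j$ they equal $(\zeta^T\zeta/2d)^{j/2}$ times the corresponding means with $M$ replaced by $A_1$. Since $\|\zeta^T\zeta\|_{L^q}\le C\sqrt n$, we get $\|\mathbb E_AW_j\|_{L^q}\le Cn^{3/2}/d$, and $\|\mathbb E_AS_j\|_{L^q}\le C\delta$ for $j\ne2$. The remaining contribution to $\kappa_2$ is

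$$\frac{\zeta^T\zeta}2\Big(\theta^2\,\frac{m(m+1)}{d^2}-1\Big),$$

whose $L^q$ norm is at most $C\sqrt n(\delta+d^{-1/2})\le C$. Thus $\|\kappa_j\|_{L^q}\le C$ for all $j\le K$.

Define $\tilde\kappa$ by replacing $S_j$ with $\mathbb E_AS_j$ for $j\ge2p$, and $W_j$ with $\mathbb E_AW_j$ for $j\ge2p-1$. By (17), $\|\kappa_j-\tilde\kappa_j\|_{L^q}\le C\epsilon$. Each $B_k$ is a fixed polynomial, so Hölder's inequality shows that $\tilde F_k=\int B_k(\tilde\kappa)\Lambda\,dt$ satisfies $\|F_k-\tilde F_k\|_{L^2}\le C\epsilon$ and $\|\tilde F_k\|_{L^4}\le C$.

The function $\sum_{k\le K}\tilde F_k$ is a polynomial in $(v,\zeta)$ with real coefficients. Let $\tilde\ell(v,y)$ be its preimage under the Hermite isometry. Together with (15),

$$\mathbb E\|\ell-\tilde\ell\|^2\le C\epsilon^2,\qquad\mathbb E\|\tilde\ell\|^4\le C.$$

*Step 4: counting parameters.* For $2\le j\le2p-2$, the quantity $W_j$ is a bilinear product of two of the vectors $M_{22}^iM_{21}v$ with $0\le i\le p-2$. Hence $\tilde\ell$ depends on $A$ only through the coefficients, as polynomials in $(\zeta,v)$, of these vectors, of $W_1$, and of $S_1,\dots,S_{2p-1}$. Their number is

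$$D\le C(n^pd+n^3+n^{2p-1})\le Cn^pd.$$

The dependence is polynomial of degree at most $2K$. Moreover, $\tilde\ell$ lies in a fixed space of polynomials of dimension $D'\le d^C$.

In an orthonormal basis of that space, clip the coordinates of $\tilde\ell$ to $[-1/\epsilon,1/\epsilon]$ and round them to multiples of $\epsilon/\sqrt{D'}$. By the fourth-moment bound, the result $\bar\ell$ satisfies $\mathbb E\|\ell-\bar\ell\|^2\le C\epsilon^2$.

The value of $\bar\ell$ is determined by the signs of at most $d^C$ polynomials of degree at most $2K$ in $D$ variables. By Warren's theorem [19], $N$ real polynomials of degree at most $k$ in $D$ variables have at most $(CkN)^D$ sign patterns. So $\bar\ell$ has entropy at most $CD\log d$.

*Step 5: information.* Put $g=\max\{\bar\ell,1/2\}$. By (16), $\mathbb E\|\ell-g\|^2\le C\epsilon^2$. Using $\log t\le t-1$ twice,

$$\mathrm{KL}\Big(\ell\,\Big\|\,\frac g{\int g\,d\mathbb Q}\Big)\le\int\frac{(\ell-g)^2}g\,d\mathbb Q\le2\|\ell-g\|^2.$$

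The observations are independent given $A$, so $\mathrm I(A;\mathcal D\mid\bar\ell)\le Cr\epsilon^2$. Adding the entropy of $\bar\ell$ proves the lemma. ∎

### 2) PROOF OF LEMMA 5

Reveal $A^\circ=A-\mathring A$, which is independent of $\mathring A$. Then

$$\mathrm I(\mathring A;\mathcal D)\le r\,\mathrm I(\mathring A;y\mid v,A^\circ).$$

*Step 1: normal form.* Fix $(v,A^\circ)$ and put $x=\sqrt m\,w/\|w\|$. After subtracting known terms and rescaling, $y$ becomes $Bx+q(x)$. The $q_i$ are independent centered Gaussian processes determined by $\mathring A$. They have covariance

$$c=\frac{m\rho^2-1}{m-1},\qquad\text{where now }\rho=x^Tx'/m.$$

The $n\times m$ matrix $B$ is known. Given $v$, its entries are independent centered Gaussians of variance $2\|v\|^2/((d-\|v\|^2)(m-1))$. In particular, $\|B\|^2\le C\delta$ outside an event of probability $Ce^{-n/C}$.

The law of $q$ is invariant under rotations of both its argument and its value. Using the singular values $\sigma_i$ of $B$, we may therefore assume

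$$y_i=\sqrt{\gamma_i}\,x_i+\sqrt{1-\gamma_i}\,q_i(x),\qquad\gamma_i=\sigma_i^2/(1+\sigma_i^2).$$

By (13) and Jensen's inequality, the conditional information is at most $\log\mathcal Z$, where $\mathcal Z=\mathbb E_{q,\zeta}|F(\zeta)|^2$.

Write $|F|^2$ using independent copies $x,x'$. Averaging over $q$ leaves, in coordinate $i$, the exponent

$$\sqrt{\gamma_i}\,(\zeta_ix_i+\bar\zeta_ix_i')-\gamma_i\operatorname{Re}\zeta_i^2+(1-\gamma_i)c|\zeta_i|^2.$$

Integrating over $\zeta$ gives $\mathcal Z=\mathbb E_{x,x'}\prod_i\Phi_i(c)$, where

$$\Phi_i(c)=\frac1{\sqrt{a_+a_-}}\exp\Big(\frac{\gamma_i(x_i+x_i')^2}{4a_+}-\frac{\gamma_i(x_i-x_i')^2}{4a_-}\Big),\qquad a_\pm=1\pm\gamma_i-(1-\gamma_i)c.$$

Since $a_-\ge(1-\gamma_i)(1-\rho^2)$ and $a_+=a_-+2\gamma_i$,

$$\prod_i\Phi_i(c)\le(1+\|B\|^2)^n(1-\rho^2)^{-n}e^{m/2}. \tag{18}$$

The same bound holds for the integral of the absolute value. The density of $\rho$ is at most $C\sqrt m\,(1-\rho^2)^{(m-3)/2}$, so (18) justifies the exchange of integrals. It also gives $\log\mathcal Z\le n\log(1+\|B\|^2)+Cd$. By Cauchy–Schwarz, the exceptional event for $B$ contributes $O(\delta^2)$ to the information. From now on $\gamma_i\le C\delta$.

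*Step 2: localization.* Let $\xi,\xi'$ be the first $n$ coordinates of $x,x'$. For a large constant $K$, define

$$\mathcal B'=\{\|\xi\|^2+\|\xi'\|^2\le Kn\},\qquad\mathcal B=\mathcal B'\cap\{\rho^2\le K\delta\}.$$

By (18), the region $\rho^2>0.9$ contributes at most $e^{-n}$ to $\mathcal Z$. Elsewhere the $a_\pm$ are bounded below, so $\prod_i\Phi_i(c)\le e^{Cn}$ with $C$ independent of $K$. Since $\mathbb P(\mathcal B^c)\le4e^{-Kn/8}$ for large $K$, we can fix $K$ so that $\mathcal B^c$ contributes at most $2e^{-n}$ in total.

On $\mathcal B$ we have $|c|\le C\delta$. Expanding in $c$,

$$\log\frac{\Phi_i(c)}{\Phi_i(0)}\le c+C\delta|c|\,(1+x_i^2+x_i'^2).$$

Put $\mathcal M=\prod_i\Phi_i(0)$ and $n'=n(1+C\delta)$. Summing over $i$ gives, on $\mathcal B$,

$$\prod_i\Phi_i(c)\le\mathcal M\exp\big(n'\rho^2-n/m+C\delta^2\big).$$

Let $\rho_1=\xi^T\xi'/m$. Given $\xi,\xi'$, the difference $\rho-\rho_1$ is a coordinate of a uniform unit vector in $\mathbb R^{m-n}$, multiplied by a number of size at most one. It is thus sub-Gaussian with variance proxy $\sigma^2=1/(m-n)$. Writing $e^{n'\rho^2}=\mathbb E_ge^{\sqrt{2n'}g\rho}$ with $g\sim\mathcal N(0,1)$, we get

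$$\mathbb E[e^{n'\rho^2}\mid\xi,\xi']\le\frac{\exp\big(n'\rho_1^2/(1-2n'\sigma^2)\big)}{\sqrt{1-2n'\sigma^2}}\le\exp\big(n/m+C\delta^2+2n\rho_1^2\big).$$

The terms $n/m$ cancel. Put $Z=\xi^T\xi'-\sum_i\gamma_i$. Since $\sum_i\gamma_i\le Cn\delta$,

$$\mathcal Z\le e^{C\delta^2+Cn\delta^4}\,\mathbb E\big[\mathbf 1_{\mathcal B'}\mathcal M\,e^{C\delta^2Z^2/n}\big]+2e^{-n}. \tag{19}$$

*Step 3: comparison with a Gaussian.* The density of $\xi$ with respect to $\mathcal N(0,I_n)$ is

$$\psi(\xi)=\frac{\Gamma(m/2)}{\Gamma((m-n)/2)\,(m/2)^{n/2}}\Big(1-\frac{\|\xi\|^2}m\Big)_+^{(m-n-2)/2}e^{\|\xi\|^2/2}.$$

It is largest at $\|\xi\|^2=n+2$, where Stirling's formula gives $\psi\le1+C\delta$, as in [20]. Consequently $\|\psi-1\|_{L^2}^2\le C\delta$ under the Gaussian measure.

The function $\mathcal M$ is Mehler's kernel $\sum_{\mathbf k}\gamma^{\mathbf k}h_{\mathbf k}(\xi)h_{\mathbf k}(\xi')$. Therefore

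$$\mathbb E\mathcal M\le1+(\max_i\gamma_i)\,\|\psi-1\|_{L^2}^2\le1+C\delta^2.$$

Relative to independent standard Gaussians, $\mathcal M$ is the density of independent Gaussian pairs $(\xi_i,\xi_i')$ with correlations $\gamma_i$. Write $\tilde{\mathbb E}$ for expectation under this law. On $\mathcal B'$ we have $|Z|\le Cn$, so Bernstein's inequality shows that $\mathbf 1_{\mathcal B'}Z/\sqrt n$ has a bounded sub-Gaussian norm under this law. Using $\psi\le2$, the expectation in (19) is at most

$$\mathbb E\mathcal M+4\,\tilde{\mathbb E}\big[\mathbf 1_{\mathcal B'}(e^{C\delta^2Z^2/n}-1)\big]\le1+C\delta^2.$$

Hence $\log\mathcal Z\le C(\delta^2+n\delta^4)$. ∎

### 3) PROOF OF THEOREM 2

We first check that $\mathcal I:=\mathrm I(\mathring A;\mathcal D)=o(nd^2)$. In case (i) with $\alpha<2/3$, use Lemma 4 and $(p-1)\alpha<1$. For $\alpha\ge2/3$ we have $p=2$ and $\delta^2\le Cn\delta^4$, so Lemma 5 applies. In case (ii), use Lemma 4 with a sufficiently large fixed $p$.

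For a tuple $Z$ with $\sum_i\|Z_i\|_F^2=1$, define

$$\phi_Z(A)=\max_{Q\in O(d)}\Big|\sum_i\langle Z_i,Q^TA_iQ\rangle\Big|.$$

The group $O(d)$ has $t$-nets of size $(C/t)^{d^2}$ in spectral norm, and the map $Q\mapsto(QZ_iQ^T)_i$ is 2-Lipschitz from that norm to the Frobenius norm. For fixed $Z$, Dudley's entropy bound therefore gives $\mathbb E\phi_Z(\mathring A)\le C\sqrt d$. The function $\phi_Z(\mathring A)$ is also $\sqrt{2/d}$-Lipschitz in the standard Gaussian coordinates. By Gaussian concentration,

$$\log\mathbb E\,e^{\lambda\phi_Z(\mathring A)}\le C\lambda\sqrt d+\lambda^2/d\qquad(\lambda>0).$$

Now let $Z$ be the normalized estimate, chosen arbitrarily if $\hat A=0$. By data processing, $\mathrm I(\mathring A;Z)\le\mathcal I$. The Donsker–Varadhan inequality, optimized over $\lambda$, gives

$$\mathbb E\phi_Z(\mathring A)\le C\sqrt d+2\sqrt{\mathcal I/d}=o(\sqrt{nd}).$$

Since $\mathbb E\sum_i\|A_i-\mathring A_i\|_F^2\le Cn^2=o(nd)$, we also have $\phi_Z(A)=o(\sqrt{nd})$. Minimizing over the length of the estimate gives

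$$\operatorname{err}(\hat A)\ge1-\frac{\phi_Z(A)^2}{\sum_i\|A_i\|_F^2}.$$

The denominator is $(1+o(1))nd$, which proves the theorem. ∎
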